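\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Rg}{\mathcal R}
\newcommand{\Fr}{\mathcal F}

\begin{document}

\title{Communication under Two Disturbance Constraints:\\ A Sharp Threshold for Computable Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reliable communication over a finite deterministic channel whose link to an external observer has two possible states, unknown to the encoder and the decoder. In state $s$, the entropy rate of the interference must not exceed $\Delta_s$. This is the two-disturbance problem of Bandemer and El Gamal. Their single-letter inner bound contains every achievable triple $(R,\Delta_1,\Delta_2)$ once $\Delta_2$ is raised by $\Delta_1$. We prove that, in the worst case over channels with arbitrary finite alphabets, no algorithm improves this guarantee: if the increase is $\lambda\Delta_1$ with $\lambda<1$, approximate achievability is undecidable. In fact, for every $\epsilon>0$, given the channel, $R$ and $\Delta_1$, it is undecidable whether the least feasible $\Delta_2$ is at most $\epsilon R$ or at least $(1-\epsilon)R$. For the total disturbance, the corresponding sharp additive error is $\min\{\Delta_1,\Delta_2\}$.
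\end{abstract}

\section{Introduction}
How fast a transmitter can communicate without disturbing its neighbours depends on how the disturbance is measured. Blasco-Serrano, Thobaben and Skoglund \cite{serrano} measured it by the type of the sequence seen by an external observer, in the spirit of empirical coordination \cite{cuff}, and found the capacity of a single link. Mylonakis, Stavrou and Skoglund \cite{mylonakis} treated a compound channel with a separate tolerance $\Delta_s$ for each state. Their region is single-letter for any finite number of states. A type, however, does not tell how many bits the observer needs to describe the interference. Bandemer and El Gamal \cite{bandemer} constrained instead the information rate that reaches the observer. They solved the case of one constraint. For two constraints and a deterministic channel they gave an inner bound, based on superposition and Marton coding, and showed that it is tight in special cases.

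Recent work casts doubt on exact formulas for problems of this kind. Two-letter codes improve on Marton's bound \cite{huang} and on the Zhang--Berger bound \cite{zb}. Xiao \cite{xiao} proved that quantum capacity cannot be computed to within one qubit, and uncomputability has also been shown for Gaussian networks \cite{gaussian}. A fixed additive error may nevertheless be a negligible fraction of the rate. It is therefore natural to ask how good a computable bound can be.

We answer this question for the adaptive problem of \cite{mylonakis} with the disturbance measure of \cite{bandemer}, for two states and deterministic links. A short argument shows that the inner bound of \cite{bandemer} wastes at most $\Delta_1$ of the second budget. We prove that no computable bound wastes at most $\lambda\Delta_1$ on all channels, for any $\lambda<1$. Thus the inner bound is not tight, but its worst-case guarantee is the best that can be computed. Moreover, the least feasible $\Delta_2$ cannot be approximated within any constant factor. The alphabets are part of the input in all these statements.

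The argument has three parts:
\begin{enumerate}
\item[(R1)] a hashing problem whose least entropy is undecidable within a small, instance-dependent factor (Theorem \ref{th:cell});
\item[(R2)] a composition that raises this factor to an arbitrary power, and turns it into a channel on which the second observer must learn either almost none or almost all of a payload (Theorem \ref{th:channel});
\item[(R3)] the resulting threshold for computable approximation (Theorem \ref{th:main}).
\end{enumerate}
The key step is (R2). There, the entropy left by one copy of the hashing problem determines how many instances of the next copy must be solved, so the costs multiply.

The undecidability comes from the subgroup tests of \cite{bclv,bcv}, which build on \cite{mip}. The use of positions in a block as the points of a finite action, of colours to record fixed points, and of varying sampling densities to exclude global codes appears in \cite{xiao}. We also use ideas from randomness extraction \cite{chor}, the reuse of a source with fresh seeds \cite{nz}, entropy curves of erasure channels \cite{exit}, and the testing of AND functions \cite{and}.

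\section{Preliminaries}
This section fixes the communication model and two tools. Further background is in Appendix \ref{ap:background}. Logarithms are binary. We write $\imath(U|C)=-\log p(U|C)$, evaluated at the realization of $(U,C)$.

\begin{definition}[Channel and code]
A channel consists of finite alphabets $\mathbb X,\mathbb Y,\mathbb Z_1,\mathbb Z_2$ and maps $y:\mathbb X\to\mathbb Y$ and $z_s:\mathbb X\to\mathbb Z_s$, $s=1,2$. The receiver sees $Y=y(X)$. In state $s$, which is fixed during the block, the observer sees $Z_s=z_s(X)$. A $(2^{nR},n)$ code maps a uniform message from a set of size $\lceil 2^{nR}\rceil$ to $X^n$, and maps $Y^n$ to an estimate of the message. Neither map depends on $s$.
\end{definition}

\begin{definition}[Rate-disturbance region \cite{bandemer}]
A nonnegative triple $(R,\Delta_1,\Delta_2)$ is achievable if some sequence of $(2^{nR},n)$ codes has vanishing error probability and satisfies $\limsup_n\frac1nI(X^n;Z_s^n)\le\Delta_s$ for $s=1,2$. The closure of the set of achievable triples is $\Rg$.
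\end{definition}

Here $I(X^n;Z_s^n)=H(Z_s^n)$. By Fano's inequality, for every triple in $\Rg$ and every $\zeta>0$ there are an $n$ and a distribution of $X^n$ with
\begin{equation}
H(Y^n)\ge n(R-\zeta),\qquad H(Z_s^n)\le n(\Delta_s+\zeta),\quad s=1,2.
\label{eq:fano}
\end{equation}

\begin{definition}[Inner bound]
The set $\Rg_{\rm in}$ consists of the nonnegative triples which satisfy, for some $p(u,x)$ and with $I_U=I(Z_1;Z_2|U)$,
\begin{gather*}
R\le H(Y),\qquad \Delta_1+\Delta_2\ge I_U,\qquad R-\Delta_s\le H(Y|Z_s,U)\quad(s=1,2),\\
R-\Delta_1-\Delta_2\le H(Y|Z_1,Z_2,U)-I_U,\\
2R-\Delta_1-\Delta_2\le H(Y|Z_1,Z_2,U)+H(Y|U)-I_U .
\end{gather*}
\end{definition}
By \cite[Theorem 3]{bandemer}, $\Rg_{\rm in}\subseteq\Rg$.

\begin{definition}[Permutation test]
A test consists of a ball $W$ of positive radius around the identity $\id$ in a nontrivial finitely generated free group, a family $\mathcal P$ of subsets of $W$, and a rational $\gamma>0$. In an action of the group on a nonempty finite set, a point $i$ is accepted if $\{w\in W:wi=i\}\in\mathcal P$. The test is \emph{perfect} if some such action has all its points accepted. It is \emph{rejecting} if, in every such action, at least a fraction $\gamma$ of the points is not accepted.
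\end{definition}

\begin{lemma}[\cite{bclv,bcv}]
From a Turing machine one can compute a test that is perfect if the machine halts and rejecting otherwise.
\label{lem:halting}
\end{lemma}
This follows from \cite[Theorem 7.3]{bclv} and \cite[Theorem 2.31]{bcv}; see also \cite[Proposition 2]{xiao}. Those works apply a random challenge at each point. We accept a point when it passes all challenges of positive probability, and enlarge the set of words to a ball.

A \emph{view} is a map $v:W\to\{1,\dots,|W|\}$ with $\{w:v(w)=v(\id)\}\in\mathcal P$. We may assume that a view exists. Indeed, for a generator $w$ we can add $\{\id,w\}$ to $\mathcal P$. This accepts no new point, since the set omits $w^{-1}$.

\begin{definition}[Hash]
Let $\psi=u+\Lambda\ell+c+6$. A $(u,\ell,\Lambda,c)$-hash is a map $h:\{0,1\}^u\times(\{0,1\}^\ell)^\Lambda\to\{0,1\}^c$ such that
\begin{equation}
\big|\{(x,\sigma):x\in\mathbb I,\ (\sigma,h(x,\sigma))\in\mathbb J\}\big|\le\psi(|\mathbb I|+|\mathbb J|)
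\label{eq:hash}
\end{equation}
for all $\mathbb I\subseteq\{0,1\}^u$ with $|\mathbb I|\le2^c$ and all $\mathbb J\subseteq(\{0,1\}^\ell)^\Lambda\times\{0,1\}^c$.
\end{definition}
Hashes exist for all parameters (Appendix \ref{ap:hash}). The symbol $h$ always denotes the lexicographically first hash with the parameters at hand. It can be found by exhaustive search.

\section{A Hashing Problem with Undecidable Cost}
\label{s:cell}
In this section we treat a preliminary problem, built from a fixed test. It consists of \emph{cells}, each having three \emph{nodes} of kinds $1,2,3$. Nodes must hash their data, and they can save entropy by agreeing to hash the same string.

\begin{definition}[Shapes and checks]
A shape is a set $\mathbb K\subseteq\{1,2,3\}$ of size $m\in\{2,3\}$, with words $w_{aa'}\in W$ for $a,a'\in\mathbb K$ such that $w_{aa}=\id$ and $w_{aa''}=w_{a'a''}w_{aa'}$. A check is either a shape of size three, or a shape of size two together with a colour $\chi\in\{1,\dots,|W|\}$. The checks are numbered $1,\dots,L$.

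Every node belongs to every check of size three. Consider a cell with view $v$ and a check with $\mathbb K=\{a<a'\}$ and colour $\chi$. Node $a$ belongs to the check if $v(w_{aa'})=\chi$, and node $a'$ belongs to it if $v(\id)=\chi$.
\end{definition}
Thus, for each shape containing its kind, a node belongs to exactly one check of that shape.

\begin{definition}[Cell]
For an integer $b\ge2$, put $c=b^{L+1}$, $\theta=b^{L+2}$ and $d=b^{L+3}$. A cell has four components.
\begin{enumerate}
\item The \emph{data} are strings $D^1,D^2,D^3\in\{0,1\}^d$.
\item The \emph{first answer} is a view $v$ together with \emph{slots} $x^a_w\in\{0,1\}^d$, for $a\in\{1,2,3\}$ and $w\in W$. We require $x^a_w=D^a$ whenever $v(w)=v(\id)$.
\item The \emph{noise} consists of symbols $Q^1,Q^2,Q^3\in\mathbb F_4$ and seeds $N_l\in\{0,1\}^{b^l}$, $l\le L$. Its length in bits is denoted by $d'$. Node $a$ is \emph{active} if $Q^a\ne0$.
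\item The \emph{second answer} gives, for each shape and each $a\in\mathbb K$, a binary flag and a triple of $b^l$-bit strings. Here $l$ is the check of that shape to which node $a$ belongs. One entry of the triple must be $N_l$, and the flag must be raised if the node is active.
\end{enumerate}
For each shape containing $a$, the \emph{key} of node $a$ is $\alpha=(x^{a'}_{w_{aa'}})_{a'\in\mathbb K}$. Its \emph{digest} is the $c$-bit value of $h$ at this key and the corresponding triple.
\end{definition}

Suppose that the cells are indexed by the points of an action in which all points are accepted. Greedily colour the points with $|W|$ colours so that $i$ and $wi$ have different colours whenever $w\in W$ and $wi\ne i$. The \emph{canonical answers} are as follows. In cell $i$, let $v(w)$ be the colour of $wi$, and let $x^a_w$ be the data $D^a$ of cell $wi$. For each shape, the sets
\[
\{(w_{aa'}i,a'):a'\in\mathbb K\}
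\]
partition the nodes whose kinds lie in $\mathbb K$. We call them \emph{blocks}. The nodes of a block belong to the same check and have the same key. They also use the same triple, which lists their seeds and is padded with zeros. Hence they have the same digest. Under independent uniform noise, a block contains an active node with probability $1-4^{-m}$. The digests of the active nodes therefore cost at most
\[
g\triangleq c\sum_{\text{shapes}}(1-4^{-m})
\]
bits per cell on average, given the noise. A rejecting test forces a higher cost.

\begin{theorem}
From a test one can compute $b$ and positive rationals $\kappa,K$ with the following property. If the test is rejecting, then every random collection of $n$ cells with nonrandom views satisfies
\[
H(\text{digests of active nodes}\mid\text{noise, second answers})\ge(1+\kappa)gn-K\mathcal D,
\]
where $\mathcal D=[3dn-H(\text{data})]+[d'n-H(\text{noise}\mid\text{slots})]$.
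\label{th:cell}
\end{theorem}
\begin{IEEEproof}The proof is in Appendix \ref{ap:cell}.\end{IEEEproof}

\section{Approximating the Rate-Disturbance Region}
In this section we turn the small gap of Theorem \ref{th:cell} into the largest possible gap for a channel, and deduce the main result.

\begin{theorem}
Given a test, a rational $\epsilon\in(0,1/6]$, and one of the options \emph{short} and \emph{long}, one can compute a channel and integers $k\ge1/\epsilon$ and $\nu$ such that $R\triangleq k+\nu=\log|\mathbb Y|$ and $(R,k,R)\in\Rg$. Under the short option $\nu\le\epsilon k$, and we put $\ell_0=1$. Under the long option $\nu\ge k$, and we put $\ell_0=k$. In both cases:
\begin{enumerate}
\item if the test is perfect, then $(R,k,\nu+\epsilon k)\in\Rg$;
\item if the test is rejecting, then every $(R-1,\Delta_1,\Delta_2)\in\Rg$ with $\Delta_1\le k+\ell_0$ satisfies
\[
\Delta_1+\Delta_2\ge R+(1-4\epsilon)k .
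\]
\end{enumerate}
\label{th:channel}
\end{theorem}
\begin{IEEEproof}The proof is in Appendix \ref{ap:channel}.\end{IEEEproof}

\begin{definition}[Approximate achievability]
Fix $\lambda\ge0$. An instance is a channel with a nonnegative rational triple $(R,\Delta_1,\Delta_2)$, where $R\ge1$. It is positive if the triple is in $\Rg$. In the \emph{one-sided} problem it is negative if
\[
(R-1,\Delta_1,\Delta_2+\lambda\Delta_1)\notin\Rg .
\]
In the \emph{total} problem it is negative if every $(R-1,\Delta_1',\Delta_2')\in\Rg$ satisfies
\[
\Delta_1'+\Delta_2'>\Delta_1+\Delta_2+\lambda\min\{\Delta_1,\Delta_2\}.
\]
A problem is decidable if an algorithm answers correctly on all its positive and negative instances.
\end{definition}
The allowance of one bit in the rate avoids exact comparisons of real numbers.

\begin{theorem}
The following statements hold for finite deterministic channels, with the alphabets part of the input.
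\begin{enumerate}
\item[(a)] If $(R,\Delta_1,\Delta_2)\in\Rg$, then $(R,\Delta_1,\Delta_1+\Delta_2)$ and $(R,\Delta_1+\Delta_2,\Delta_2)$ belong to $\Rg_{\rm in}$.
\item[(b)] From a Turing machine and a rational $\epsilon\in(0,1)$ one can compute a channel and integers $\Delta_1\le R=\log|\mathbb Y|$, with $(R,\Delta_1,R)\in\Rg$, such that
\begin{align*}
(R,\Delta_1,\epsilon R)&\in\Rg&&\text{if the machine halts},\\
(R-1,\Delta_1+1,(1-\epsilon)R)&\notin\Rg&&\text{otherwise}.
\end{align*}
\item[(c)] Each of the one-sided and total problems is decidable if and only if $\lambda\ge1$.
\end{enumerate}
\label{th:main}
\end{theorem}
\begin{IEEEproof}
(a) Define
\[
R^*=\max_{p(x)}\min\{H(Y),\ H(Y|Z_1)+\Delta_1,\ H(Y|Z_1,Z_2)+\Delta_1+\Delta_2\}.
\]
The entropy $H(Y^n)$ is at most each of $\sum_iH(Y_i)$, $H(Z_1^n)+\sum_iH(Y_i|Z_{1i})$ and $H(Z_1^n)+H(Z_2^n)+\sum_iH(Y_i|Z_{1i},Z_{2i})$. Concavity and \eqref{eq:fano} give $R\le R^*$. Conversely, the choice $U=Z_1$ has $I_U=0$ and shows that $(R',\Delta_1,\Delta_1+\Delta_2)\in\Rg_{\rm in}$ whenever $0\le R'\le R^*$. The second triple follows by symmetry.

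(b) Apply Lemma \ref{lem:halting} and the short option of Theorem \ref{th:channel} with $\epsilon'=\epsilon/6$, and take $\Delta_1=k$. If the machine halts, the second budget $\nu+\epsilon'k\le\epsilon R$ suffices. Otherwise, $(R-1,k+1,\Delta_2)\in\Rg$ implies $\Delta_2\ge R-4\epsilon'k-1>(1-\epsilon)R$.

(c) Let $\lambda\ge1$. In the total problem, first order the states so that $\Delta_1\le\Delta_2$. By the proof of (a), a positive instance has $R^*\ge R$ and a negative one has $R^*<R-1$. A grid search computes $R^*$ to within $1/4$ and separates the cases.

Let $\lambda<1$, and take a rational $0<\epsilon\le(1-\lambda)/2$. Part (b), with $\Delta_2=\epsilon R$, reduces halting to the one-sided problem. For the total problem, use the long option with $\epsilon'=\epsilon/6$ and the triple $(R,k,\nu+\epsilon'k)$. This instance is positive if the machine halts. Otherwise, let $(R-1,\Delta_1',\Delta_2')\in\Rg$. If $\Delta_1'\le2k$, then $\Delta_1'+\Delta_2'\ge R+(1-4\epsilon')k$. The same holds if $\Delta_1'>2k$, because in the channel of Appendix \ref{ap:channel} the output $Z_2$ determines all but $k$ bits of $Y$, so that $\Delta_2'\ge\nu-1$. This lower bound exceeds $R+(\epsilon'+\lambda)k$, and the instance is negative.
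\end{IEEEproof}

\begin{remark}
By part (b), no algorithm estimates the least feasible $\Delta_2$ within a constant factor, or within $\mu R$ for a fixed $\mu<1/2$. On these instances the blind estimate $R/2$ already has error at most $R/2$. Also, no inner bound that can be evaluated to arbitrary precision satisfies (a) on all channels with $\lambda\Delta_1$, $\lambda<1$, in place of the added $\Delta_1$. This covers any fixed number of letters and any auxiliary variables with computable cardinality bounds.
\end{remark}

\begin{remark}
Part (a) also approximates the least total disturbance within a factor $3/2$. Our hard instances have very unequal budgets, so we do not claim that this factor is optimal. The threshold for instances with comparable budgets remains open.
\end{remark}

\appendices

\section{Proof of Theorem \ref{th:channel}}
\label{ap:channel}
Each input letter describes a computation that starts from a payload $A\in\{0,1\}^k$. The computation has $J$ consecutive \emph{branches}, each starting again from $A$. A branch has $t$ \emph{stages} of two \emph{rounds} each, followed by one closing round, which we also call stage $t+1$. Before stage $j$ the letter holds $q_j$ strings of $u_j$ bits, called \emph{ports}. Initially $q_1=1$, $u_1=k$, and the only port holds $A$.

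\paragraph*{\bf Parameters}
Fix the cell of Theorem \ref{th:cell}. Choose a multiple $M$ of $64$, and then an integer $t\ge1$, such that
\[
g_1\triangleq c\sum_{\text{shapes}}\Big(1-4^{-m}+\frac1M\Big)<g_2\triangleq(1+\kappa)g,\qquad (g_1/g_2)^t\le\epsilon^2/2 .
\]
Let $K_1\ge\max\{g_2,6d,2d'\}$ be a constant large enough for \eqref{eq:stage} below. It depends only on the cell. Put $\rho_1=1$. For $j=1,\dots,t+1$ in turn, choose an integer $\beta_j\ge K_1$ with
\begin{equation}
\frac{K_1q_ju_j}{\beta_j}\le\frac{\epsilon\rho_jk}{t+1},
\label{eq:beta}
\end{equation}
and put $P_j=u_j/\beta_j^2$. For $j\le t$ also put
\[
u_{j+1}=\frac{cP_j}M,\qquad q_{j+1}=q_j\sum_{\text{shapes}}m\big(M(1-4^{-m})+1\big),\qquad \rho_{j+1}=\frac{\rho_jg_2}{\beta_j^2}.
\]
The ratios $u_j/k$, and hence these choices, do not depend on $k$. Let
\[
\rho=\rho_{t+1}/\beta_{t+1}^2,\qquad J=\lceil1/(\epsilon\rho)\rceil,\qquad E=J(2t+1),\qquad
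\Lambda_0=|W|\sum_{j\le t+1}q_j3^{j-1},\qquad\Lambda=\Lambda_0^{7t+1}.
\]
Finally, for a large integer $r$, set
\[
k=r^{E+1}M^{t+1}\prod_j\beta_j^2,\qquad \ell_e=\ell_0r^e\quad(1\le e\le E),\qquad\nu=\sum_{e=1}^E\ell_e .
\]
All lengths are integers, and $M$ divides each $P_j$. The stated conditions on $k$ and $\nu$ hold for large $r$. In this appendix, $o(k)$ denotes a quantity bounded by a computable constant times $k/r$. That constant depends on neither $r$ nor the blocklength, so a sufficient value of $r$ can be computed.

\paragraph*{\bf The channel}
In round $e$ the letter has a \emph{public message} $\sigma_e$. It consists of a seed $N_e\in\{0,1\}^{\ell_e}$, one tuple in $(\{0,1\}^{\ell_e})^\Lambda$ for each current port, and one more such tuple, called the memo. The tuple of each port must have $N_e$ as an entry. A \emph{table} for round $e$ is an arbitrary function of $(\sigma_1,\dots,\sigma_e)$ that supplies the choices listed below.

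In stage $j\le t$, a port with value $U$ runs $P=P_j$ cells.
\begin{itemize}
\item In the first round, $U$ is hashed with the tuple of the port to $3dP$ bits. These are the data of the cells. The table supplies the first answers, with one common view for all $P$ cells.
\item In the second round, $U$ is hashed with the new tuple to $d'P$ bits, called the raw noise. For each kind, the table supplies a \emph{mask} in $\mathbb F_4^P$, which is added to the $P$ activity symbols of that kind. The result is the noise of the cells. Masks are evaluations of affine functions at $P$ fixed distinct points of $\mathbb F_4^{\lceil\log_4P\rceil}$. A mask is thus described by $O(\log P)$ bits, and a random one has pairwise independent uniform entries. The table also supplies the second answers.
\item For each shape and each of its kinds, exactly $(1-4^{-m}+1/M)P$ of the $P$ flags must be raised. The corresponding digests are concatenated in order and cut into pieces of $u_{j+1}$ bits. These pieces are ports of the next stage.
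\end{itemize}
In the closing round, each port is hashed with its tuple to $P_{t+1}$ bits. These values form the output $V$ of the branch.

An input letter is a choice of payload, tables and public messages for which the computation obeys all the stated requirements. With $N=(N_1,\dots,N_E)$, define
\[
Y=(A,N),\qquad Z_1=(A,\text{ all tables}),\qquad Z_2=(\text{all public messages, all branch outputs}).
\]
For every $(A,N)$ there is a valid input whose tables depend only on $A$. Fill every tuple, memo and triple with copies of the relevant seed, use a fixed view, copy the data into all slots, and choose masks that leave at most $3P/4$ nodes of each kind active. Such masks exist by averaging. Hence $(R,k,R)\in\Rg$.

\paragraph*{\bf Achievability}
Suppose that an action on $n$ points has all its points accepted. We give a zero-error code of length $n$, which can then be repeated.
\begin{itemize}
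\item Message and decoder: The message is a uniform pair $(A^n,N^n)$. The decoder reads it from $Y^n$.

\item Clusters: Before stage $j$, the $q_jn$ ports are partitioned into $n_j$ \emph{clusters} of size at most $3^{j-1}$, where $n$ divides $n_j$. The partition does not depend on the message or the branch, and the ports of a cluster hold equal values. For $j=1$ the clusters are singletons. We identify the clusters with the points of $n_j/n$ disjoint copies of the action.

\item Answers: In each round, all ports of a cluster use the tuple that lists the seeds of their letters, padded with zeros. They therefore obtain the same data and raw noise, and they make the same choices. For each index in $\{1,\dots,P\}$, the cells with that index, one per cluster, give the canonical answers of Section \ref{s:cell}.

\item Masks and flags: Masks are chosen for kinds $1,2,3$ in this order. Consider a node of a cluster and a block containing it. Suppose that the nodes of smaller kind in the block are all inactive at exactly $z$ of the $P$ indices. We ask that the present node be inactive at no fewer than $z/4-P/(2M)$ of these indices. By Chebyshev's inequality, a random mask fails with probability at most $M^2/P$. The node lies in at most one block per shape, so for large $r$ some mask serves all its blocks. Take the first such mask. Each block is then entirely inactive at no fewer than $(4^{-m}-1/M)P$ indices. Its nodes can therefore raise their flags on one common set of the required size, chosen by a fixed rule.

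\item New clusters: The nodes of a block now produce identical pieces. For each block and each piece number, the ports that hold this piece form a new cluster. The properties above are preserved, and $n_{j+1}u_{j+1}=g_1n_jP_j$.

\item Tables: Call two letters neighbours if, at some stage, they own ports in clusters $\Gamma$ and $w\Gamma$ with $w\in W$. Each letter has at most $\Lambda_0$ neighbours, itself included. A stage has seven steps: data, first answers, raw noise, three mask steps, and second answers. Each step uses only values held by neighbours. Thus every choice of letter $i$ in round $e$ is determined by $A^n$ and by the seeds, of rounds up to $e$, of at most $\Lambda$ fixed letters. Let the memo of letter $i$ in each round list the seeds of these letters in that round. For fixed $A^n$, the choices are then functions of the public messages of letter $i$ up to round $e$. Use these functions as the tables, with a default value at unused arguments.

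\item Performance analysis: The sequence $Z_1^n$ is a function of $A^n$, so $H(Z_1^n)=kn$. The public messages are functions of $N^n$. The outputs of one branch are described by
\[
n_{t+1}P_{t+1}=nk\rho\,(g_1/g_2)^t
\]
bits. Since $J\rho\le2/\epsilon$, we get $H(Z_2^n)\le n(\nu+\epsilon k)$.
\end{itemize}

\paragraph*{\bf Converse}
Let the test be rejecting, and let $(R-1,\Delta_1,\Delta_2)\in\Rg$ with $\Delta_1\le k+\ell_0$. Take $X^n$ as in \eqref{eq:fano}, with $\zeta\le1$. Since $(Z_1,N)$ determines $Y$,
\[
H(A^n)\ge n(k-2),\qquad n\nu-H(N^n|Z_1^n)\le4\ell_0n .
\]
Let $C'$ be any function of $Z_1^n$ and of the public messages before round $e$. These messages have $O(\ell_e/r)$ bits per letter. Subadditivity of entropy gives
\[
\sum_{i=1}^n\big(\ell_e+1-H(N_{e,i}|C')\big)=O(n\ell_e/r).
\]
Consequently, in each use of Lemma \ref{lem:extract} below, the last two terms of \eqref{eq:extract} are $o(k)n$. The condition on $\ell$ in that lemma holds for large $r$.

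\emph{One stage.} Fix a stage $j\le t$ of some branch, and drop the index $j$. Let $C$ consist of all earlier public messages and branch outputs of all letters. Let $\mathbf U=(U_1,\dots,U_{qn})$ list the ports, which are functions of $(Z_1^n,C)$. Let $\mathbf U'$ list the new ports, let $\sigma',\sigma''$ be the public messages of all letters in the two rounds, and put
\[
I=I(Z_1^n;\sigma',\sigma''|C),\qquad \Fr=\{p:\imath(U_p|C,U^{p-1})>u/\beta\}.
\]
We claim that
\begin{equation}
H(\mathbf U'|C,\sigma',\sigma'')\ge\frac{g_2}{\beta^2}\Big(H(\mathbf U|C)-\frac{K_1qun}{\beta}\Big)-K_1I-o(k)n .
\label{eq:stage}
\end{equation}
In its proof, constants in $O(\cdot)$ depend only on the cell. By \eqref{eq:f3},
\begin{equation}
u\,\Ex|\Fr|\ge H(\mathbf U|C)-qn(u/\beta+1).
\label{eq:count}
\end{equation}
We will apply Theorem \ref{th:cell} to the $P|\Fr|$ cells of the ports in $\Fr$. Write $D_\Fr$ for their data and $\Xi_\Fr$ for their raw noise.

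Apply Lemma \ref{lem:extract} to the first round, with threshold $u/\beta$, $C_0=C$ and $C_1=\mathcal I=\Fr$. Since $\mathbf U$ and $\Fr$ are functions of $(Z_1^n,C)$, the left side of \eqref{eq:extract} is at most $I+H(D_\Fr|C,\Fr,\sigma',\sigma'')$. Therefore
\begin{equation}
H(D_\Fr|C,\Fr,\sigma',\sigma'')\ge3dP\,\Ex|\Fr|-I-o(k)n .
\label{eq:data}
\end{equation}

Apply the lemma to the second round with the same threshold, $C_0$ and $\mathcal I$. This time let $C_1$ consist of $\Fr$, $\sigma'$ and the first answers of all ports. Then $I(\mathbf U;C_1|C)\le I+O(qPn)$, and the coefficient of this term in \eqref{eq:extract} is $2d'/\beta\le1$. Moreover, $C_1$ is a function of $(Z_1^n,C,\sigma')$ and contains $\sigma'$, so $I(Z_1^n;\sigma''|C,C_1)\le I$. Therefore
\begin{equation}
H(\Xi_\Fr|C,C_1,\sigma'')\ge d'P\,\Ex|\Fr|-2I-O(qPn/\beta)-o(k)n .
\label{eq:noise}
\end{equation}

Now condition on $C,\sigma',\sigma'',\Fr$, the views and the masks. The last two items have $o(k)n$ bits. For each value of the conditioning, we have a fixed collection of cells with fixed views, and their noise is a bijective image of their raw noise. By \eqref{eq:data} and \eqref{eq:noise}, the average of the quantity $\mathcal D$ in Theorem \ref{th:cell} is at most $3I+O(qPn/\beta)+o(k)n$. Given the noise and the flags, $\mathbf U'$ determines the digests of all active nodes of these cells. Hence
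\[
H(\mathbf U'|C,\sigma',\sigma'')\ge g_2P\,\Ex|\Fr|-K\big(3I+O(qPn/\beta)+o(k)n\big).
\]
With \eqref{eq:count} and $P=u/\beta^2$, this proves \eqref{eq:stage} for a constant $K_1$ that depends only on the cell.

\emph{One branch.} Let $C$ now denote the part of $Z_2^n$ that precedes a branch, and $B$ the part that belongs to it. Let $\sigma$ consist of the public messages of its first $t$ stages, and put $I_*=I(Z_1^n;\sigma|C)$. By the chain rule, $I_*$ is the sum of the terms $I$ of these stages. Iterate \eqref{eq:stage}, using $g_2/\beta_j^2\le1$ and \eqref{eq:beta}. The ports $\mathbf U$ of the closing round satisfy
\[
H(\mathbf U|C,\sigma)\ge\rho_{t+1}\Big(H(A^n|C)-\frac{t\epsilon kn}{t+1}\Big)-K_1I_*-o(k)n .
\]
In the closing round, use \eqref{eq:count} and Lemma \ref{lem:extract} with $C_0=(C,\sigma)$, a constant $C_1$, and all ports in $\mathcal I$. This gives
\[
I(Z_1^n;B|C,\sigma)\ge\beta_{t+1}^{-2}\Big(H(\mathbf U|C,\sigma)-\frac{q_{t+1}u_{t+1}n}{\beta_{t+1}}\Big)-o(k)n .
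\]
Add $I_*$ to both sides. Since $K_1\le\beta_{t+1}^2$, the net coefficient of $I_*$ on the right is nonnegative. Another use of \eqref{eq:beta} yields
\begin{equation}
I(Z_1^n;B|C)\ge\rho\big(H(A^n|C)-\epsilon kn\big)-o(k)n .
\label{eq:branch}
\end{equation}

\emph{All branches.} Let $x_i$ be the mutual information between $Z_1^n$ and the first $i$ branches of $Z_2^n$. Before branch $i$ we have $H(A^n|C)\ge n(k-2)-x_{i-1}$. For large $r$, \eqref{eq:branch} therefore gives
\[
x_i-x_{i-1}\ge\rho\big((1-2\epsilon)kn-x_{i-1}\big).
\]
Since $x_0=0$ and $(1-\rho)^J\le1/(1+\rho J)\le\epsilon$, we obtain $I(Z_1^n;Z_2^n)=x_J\ge(1-3\epsilon)kn$. Finally, $(Z_1,Z_2)$ determines $Y$, so
\[
H(Z_1^n)+H(Z_2^n)\ge H(Y^n)+(1-3\epsilon)kn .
\]
Letting $\zeta\to0$ and using $\epsilon k\ge1$ gives $\Delta_1+\Delta_2\ge R+(1-4\epsilon)k$, as required.

\section{Proof of Theorem \ref{th:cell}}
\label{ap:cell}
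In this appendix, constants in $O(\cdot)$ are computable from $W$ alone. We shall choose a small rational $\xi\in(0,1]$, and then a large $b\ge1/\xi$. It suffices to prove the lower bound $(1+\kappa)gn$ when $\mathcal D\le n/b^2$, since $K=(1+\kappa)gb^2$ makes the other case trivial.

Let $\omega$ denote all slots, and let $\Omega_l$ be the set of nodes of check $l$. This set is nonrandom because the views are. The keys of its nodes satisfy the hypotheses of Lemma \ref{lem:rigid}. Let $G_l$ be the value $G(3/4)$ of that lemma for check $l$.

\emph{Step 1: the digests have entropy at least $c\sum_lG_l-O(cn/b)$.}
Let $Q\in\mathbb F_4^{3n}$ list the activity symbols. Then $H(Q|\omega)\ge6n-\mathcal D$. By Lemma \ref{lem:marton}, applied given $\omega$, and Jensen's inequality, we can generate from $(\omega,Q)$ a uniform vector $Q'$ that is independent of $\omega$ and differs from $Q$ in $O(n/b)$ places on average. Give node $p$ a time $\tau_p$, uniform on $[0,3/4)$ if $Q'_p\ne0$ and uniform on $[3/4,1]$ otherwise. The times are independent, uniform on $[0,1]$, and independent of $\omega$. Given $(\omega,Q)$, they are independent of the remaining components of the cells.

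Let $B_l$ consist of the triples and digests of the active nodes of check $l$. For fixed $\tau$, apply Lemma \ref{lem:extract} to the keys of the nodes of $\Omega_l$ with $\tau_p<3/4$, in order of time. Take a constant $C_0$, take $C_1=(Q,B_1,\dots,B_{l-1})$, and let $\mathcal I$ select the active nodes. Then average over $\tau$.

The first term of \eqref{eq:extract} is at least $cG_l-O(cn/b)$. The second is $O(cn/b)$, because $C_1$ has $O(cn)$ bits and $\theta=bc$. The third is $O(n\log b)=O(cn/b)$. In the fourth, the conditioning is a function of $\tau,\omega,Q$ and the triples of earlier checks. Those triples have $O(b^{l-1}n)$ bits, and $H(N_l^n|\tau,\omega,Q)\ge b^ln-\mathcal D$. Each seed serves at most three nodes, so this term is also $O(cn/b)$. Summing over $l$ gives
\[
H(B_1,\dots,B_L|Q,\tau)\ge c\sum_lG_l-O(cn/b).
\]
The noise and the second answers have $O(cn/b)$ bits in total, and they determine the triples. This proves the claim for the conditional entropy in the theorem.

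\emph{Step 2: some check has an excess.}
We show that, for small $\xi$, some $l$ satisfies
\begin{equation}
G_l>|\Omega_l|(1-4^{-m})/m+\xi n,
\label{eq:excess}
\end{equation}
where $m$ is the size of its shape. Suppose not, and put $\eta=\sqrt\xi$. Lemma \ref{lem:rigid} gives, for each check and each $\omega$, disjoint blocks that miss $O(\eta n)$ nodes on average. Let $F_p^l$ and $F_p^{l,+}$ be the functions of that lemma.

Suppose that the shape of a check $l'$ is the restriction to two kinds of a shape $l$ of size three. The key of a node in $l'$ is then part of its key in $l$. For a uniform set $T$ of nodes, \eqref{eq:f1} gives
\[
\Pr\big(F^{l'}_p(T\cap\Omega_{l'})=1,\ F_p^{l,+}(T)=0\big)\le2^{-\theta}.
\]
Suppose that $p$ has blocks in both checks, and that its block in $l'$ is not contained in its block in $l$. Given $\omega$, the displayed event then has probability at least $1/16-2/100$. Hence there are only $O(\eta n)$ such nodes on average. Fix an $\omega$ for which only $O(\eta n)$ nodes are exceptional, meaning that they miss a block in one of their checks or violate one of these inclusions.

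Take a block of size three with no exceptional node, and let $n_a$ count its nodes of kind $a$. For any two kinds, its nodes of those kinds are partitioned into blocks of size two. Since $n_1+n_2+n_3=3$, every $n_a$ is odd and so equals one. The blocks of size two in question are thus the three pairs inside the block.

Every shape of size two is a restriction of one of size three. So, for $a<a'$ and $w_{aa'}=w$, the blocks of the checks of that shape match all but $O(\eta n)$ nodes $(i,a)$ with nodes $(i',a')$. Extend $i\mapsto i'$ to a permutation $\pi_w^{aa'}$ of the cells. Write $\approx$ for equality outside $O(\eta n)$ points. We have shown that
\begin{equation}
\pi^{13}_{w'w}\approx\pi^{23}_{w'}\pi^{12}_w\qquad(w,w',w'w\in W).
\label{eq:mult}
\end{equation}

Let $v_i$ be the view of cell $i$. If $v_i(w)=v_i(\id)$, then $(i,a)$ and $(i,a')$ belong to the same check, and the key of $(i,a)$ contains the data of $(i,a')$. Hence $F^+_{(i,a')}(T)=1$ whenever $(i,a)\in T$. This forces the block of $(i,a')$, if it has one, to contain $(i,a)$. Conversely, if the two nodes form a block, they belong to the same check, and so $v_i(w)=v_i(\id)$. Outside $O(\eta n)$ points, therefore,
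\begin{equation}
\pi_w^{aa'}(i)=i\iff v_i(w)=v_i(\id).
\label{eq:fixed}
\end{equation}
In particular, each $\pi^{aa'}_{\id}$ is approximately the identity. Taking $w$ or $w'$ equal to $\id$ in \eqref{eq:mult} gives $\pi_w^{12}\approx\pi_w^{13}\approx\pi_w^{23}$. Thus $\pi^{12}_{w'w}\approx\pi^{12}_{w'}\pi^{12}_w$.

Let each generator $w$ act by $\pi^{12}_w$. By induction on length, every $w\in W$ acts approximately as $\pi^{12}_w$. By \eqref{eq:fixed} and the definition of a view, all but $O(\eta n)$ points are accepted. Choose $\xi$ so that this bound is less than $\gamma n$. This contradicts the assumption that the test is rejecting, and proves \eqref{eq:excess}.

\emph{Step 3.}
The sizes $|\Omega_l|$ of the checks of one shape add up to $mn$. Combine Step 1, \eqref{eq:excess}, and the first assertion of Lemma \ref{lem:rigid} for the other checks. The entropy in the theorem is at least $gn+c\xi n-O(cn/b)$. For a computable $b$, this is at least $gn+c\xi n/2$. We take $\kappa=c\xi/(2g)$.

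\section{A Rigidity Lemma}
\label{ap:rigid}
The next lemma counts the keys that are hard to predict when keys are revealed in random order. Repeating each key $m$ times minimizes the count, and every near-minimizer has a block structure. Constants in $O(\cdot)$ are absolute in this appendix.

\begin{lemma}
Let $m\in\{2,3\}$, let $\theta\ge b\ge2$ be integers, and let $d=b\theta$. Let $\Omega$ be a set of at most $3n$ nodes. Each node $p$ has a random key $\alpha_p\in\{0,1\}^{md}$, which determines a string $D_p\in\{0,1\}^d$. Assume that $H(D_\Omega)\ge d|\Omega|-n$. Let the times $\tau_p$ be independent, uniform on $[0,1]$, and independent of the keys. Put
\begin{gather*}
T_x=\{p:\tau_p<x\},\qquad G(x)=\Ex\big|\{p\in T_x:\imath(\alpha_p|\alpha_{T_{\tau_p}})>\theta\}\big|,\\
F_p(T)=\mathbf 1\{\imath(\alpha_p|\alpha_T)\le2\theta\},\qquad F_p^+(T)=\mathbf 1\{\imath(D_p|\alpha_T)\le4\theta\}.
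\end{gather*}
Then $G(3/4)\ge|\Omega|(1-4^{-m})/m-O(n/b)$.

Suppose also that $G(3/4)\le|\Omega|(1-4^{-m})/m+\xi n$, where $1/b\le\xi\le1$. Then, for each realization of the keys, there are disjoint $m$-element blocks that miss $O(\sqrt\xi\,n)$ nodes on average and have the following property. If $p$ lies in the block $\Pi$, then each of $F_p(T)$ and $F_p^+(T)$ differs from $\mathbf 1\{T\cap\Pi\ne\emptyset\}$ for at most a fraction $1/100$ of the sets $T\subseteq\Omega$.
\label{lem:rigid}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: entropy bounds.} Let $H(x)=H(\alpha_{T_x}|T_x)$. The chain rule in order of time and \eqref{eq:f3} give
\begin{equation}
H(x)/d\le mG(x)+O(n/b).
\label{eq:r1}
\end{equation}
If a random variable $O$ determines a set $\mathcal K\subseteq\Omega$, then $H(D_\Omega)\le H(O)+H(D_{\mathcal K}|O)+d(|\Omega|-\Ex|\mathcal K|)$. Hence
\begin{equation}
d\,\Ex|\mathcal K|\le H(D_{\mathcal K}|O)+H(O)+n .
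\label{eq:r2}
\end{equation}
When $F_p^+(T)=1$, the string $D_p$ lies in a list of at most $2^{4\theta}$ strings determined by $T$ and $\alpha_T$. For fixed $T,T'$, let $\mathcal K=\{p:F_p^+(T)=F_p^+(T')=1\}$. Let $O$ specify $\mathcal K$ and both list positions of each $D_p$, $p\in\mathcal K$. Then $H(O)\le|\Omega|(8\theta+1)$. Given $O$, each of $\alpha_T$ and $\alpha_{T'}$ determines $D_{\mathcal K}$, so $H(D_{\mathcal K}|O)\le I(\alpha_T;\alpha_{T'})+H(O)$. By \eqref{eq:r2},
\begin{equation}
\sum_p\Ex\,F_p^+(T)F_p^+(T')\le I(\alpha_T;\alpha_{T'})/d+O(n/b).
\label{eq:r3}
\end{equation}

\emph{Step 2: a differential inequality.} Conditioning on $\tau_p$ shows that $G'(x)=\sum_p\Pr(\imath(\alpha_p|\alpha_{T_x\setminus\{p\}})>\theta)$. Hence
\[
S(x)\triangleq\Ex\big|\{p:\imath(\alpha_p|\alpha_{T_x})\le\theta\}\big|=|\Omega|-(1-x)G'(x).
\]
By \eqref{eq:r3} with $T=T'$, and by \eqref{eq:r1}, there is an absolute constant $c_0$ such that
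\begin{equation}
S(x)\le\sum_p\Ex F_p(T_x)\le\sum_p\Ex F_p^+(T_x)\le H(x)/d+O(n/b)\le mG(x)+c_0n/b .
\label{eq:r4}
\end{equation}
Put $\varrho(x)=mG(x)+c_0n/b-S(x)\ge0$ and $\phi(x)=1-(1-x)^m$. Solving the resulting linear equation for $G$, with $G(0)=0$, gives
\[
G(x)-\frac{|\Omega|\phi(x)}m=(1-x)^m\int_0^x\frac{\varrho(y)-c_0n/b}{(1-y)^{m+1}}\,dy .
\]
This proves the first assertion.

Now make the additional assumption, and put $\eta=\sqrt\xi$. Then $\int_0^{3/4}\varrho=O(\xi n)$, and $mG(x)=|\Omega|\phi(x)+O(\xi n)$ on $[0,3/4]$. For each $x\in[1/2,3/4]$, some $y\in[x-\eta/2,x]$ has $\varrho(y)=O(\eta n)$. For this $y$ we have $S(y)\ge|\Omega|\phi(x)-O(\eta n)$. By \eqref{eq:f1}, $\sum_p\Ex F_p(T_x)\ge S(y)-|\Omega|2^{-\theta}$. Together with \eqref{eq:r4}, this shows that for $x\in[1/2,3/4]$,
\begin{equation}
\sum_p\Ex F_p(T_x),\quad\sum_p\Ex F_p^+(T_x)\quad\text{and}\quad H(x)/d\quad\text{all equal}\quad|\Omega|\phi(x)+O(\eta n).
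\label{eq:r5}
\end{equation}

\emph{Step 3: most $F_p$ are close to disjunctions.} Put $f_p=1-F_p$. Let $T,T'$ be uniform sets, independent of the keys, whose pairs of membership indicators are independent across nodes and have correlation $z\in[0,1]$. Their union is distributed as $T_x$ with $x=(3-z)/4$. The average of $I(\alpha_T;\alpha_{T'})$ is $2H(1/2)-H(x)$. Thus \eqref{eq:r3} and \eqref{eq:r5} give
\[
\sum_p\Ex\,f_p(T)f_p(T')\le|\Omega|(1-\phi(x))+O(\eta n).
\]
By \eqref{eq:f1}, $f_p(T)f_p(T')\ge1-F_p^+(T\cup T')$ except with probability $2^{1-\theta}$. Using \eqref{eq:r5} once more, we conclude that
\begin{gather}
\sum_p\Pr\big(f_p(T)f_p(T')\ne1-F_p^+(T\cup T')\big)=O(\eta n),\label{eq:r6}\\
\sum_p\Ex\,f_p(T)f_p(T')=|\Omega|\Big(\frac{1+z}4\Big)^m+O(\eta n).\label{eq:r7}
\end{gather}
For fixed keys, the mean of $f_p(T)f_p(T')$ is $\sum_jz^j\mathsf W_j(f_p)$, where $\mathsf W_j$ is the Fourier weight at degree $j$. Write $\prod_{j=0}^m(y-2^{-j})^2=\sum_ia_iy^i$, and add the equations \eqref{eq:r7} for $z=2^{-i}$ with coefficients $a_i$. Degrees $j\le m$ cancel on both sides. Every degree $j>m$ receives a coefficient bounded below by a positive constant. Hence
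\[
\sum_p\Ex\sum_{j>m}\mathsf W_j(f_p)=O(\eta n).
\]
Let $\mu_p$ be the mean of $f_p$ over $T$ for fixed keys. The cases $z=0$ and $z=1$ of \eqref{eq:r7} give $\sum_p\Ex(\mu_p-2^{-m})^2=O(\eta n)$.

Fix an absolute constant $0<\delta<12^{-13}$, small enough for Lemma \ref{lem:ks}. For fixed keys, call $p$ \emph{good} if the following four quantities are at most $\delta$:
\begin{itemize}
\item the Fourier weight of $f_p$ above degree $m$;
\item the difference $|\mu_p-2^{-m}|$;
\item the probability that $F_p(T)\ne F_p^+(T)$ for uniform $T$;
\item the probability of the event in \eqref{eq:r6} for $z=0$.
\end{itemize}
By Markov's inequality, the set $\mathcal B$ of the other nodes satisfies $\Ex|\mathcal B|=O(\eta n)$.

For a good $p$, Lemma \ref{lem:ks} gives a Boolean function $f^*$ of at most $12$ coordinates that differs from $f_p$ on at most a fraction $2\delta$ of its inputs. Draw independent uniform $T,T'$, and resample them given their union to obtain $T'',T'''$. Then $f^*(T)f^*(T')=f^*(T'')f^*(T''')$ except with probability $10\delta$. On $12$ coordinates, every configuration with equal unions has probability at least $12^{-12}>10\delta$. The identity therefore always holds. Taking $T''=T'''$ gives $f^*(T)f^*(T')=f^*(T\cup T')$. Since $f^*$ is not zero,
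\[
f^*(T)=\mathbf 1\{T\cap\Pi(p)=\emptyset\}
\]
for some set $\Pi(p)$. The value of $\mu_p$ forces $|\Pi(p)|=m$. Also $p\in\Pi(p)$, because $f_p(T)=0$ whenever $p\in T$. Both $F_p$ and $F_p^+$ differ from $1-f^*$ on at most a fraction $3\delta$ of the sets.

\emph{Step 4: the sets $\Pi(p)$ form blocks.} Let $p$ and $p'\in\Pi(p)$ be good. We claim that $\Pi(p')=\Pi(p)$. Otherwise choose $p''\in\Pi(p')\setminus\Pi(p)$. At least a fraction $1/16$ of all sets $T$ contain $p''$ and avoid $\Pi(p)$. Since $7\delta<1/16$, one of them has
\[
F_{p'}(T)=1,\qquad F_p(T\cup\{p'\})=1,\qquad F_p^+(T)=0 .
\]
This contradicts the pointwise inequality
\[
\imath(D_p|\alpha_T)\le\imath(\alpha_{p'}|\alpha_T)+\imath(\alpha_p|\alpha_{T\cup\{p'\}}).
\]

It remains to count the good nodes $p$ for which $\Pi(p)$ meets $\mathcal B$. For uniform $T$, let $\tilde T$ be the symmetric difference of $T$ and $\mathcal B$. It is also uniform given the keys. Put
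\[
\mathcal K=\{p:F_p^+(T)=1\text{ or }F_p^+(\tilde T)=1\}.
\]
Let $O$ specify $\mathcal B$, $\alpha_{\mathcal B}$ and $\mathcal K$. For each $p\in\mathcal K$, let it also specify one of the two lists that contains $D_p$, and the position of $D_p$ in it. Then $H(O|T)=O(\eta dn)$, and $(T,\alpha_T,O)$ determines $D_{\mathcal K}$. Averaging \eqref{eq:r2} over $T$ gives $\Ex|\mathcal K|\le H(1/2)/d+O(\eta n)$. By \eqref{eq:r5},
\[
\sum_p\Pr\big(F_p^+(T)=0,\ F_p^+(\tilde T)=1\big)=O(\eta n).
\]
If $p$ is good and $\Pi(p)$ meets $\mathcal B$, this event has probability at least $2^{-m}-6\delta$ given the keys. So there are $O(\eta n)$ such nodes on average.

Take as blocks the sets $\Pi(p)$ that consist entirely of good nodes. By the claim, two of them are equal or disjoint, and each member $p'$ of a block has $\Pi(p')$ equal to that block. They have all the stated properties.
\end{IEEEproof}

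\section{Hashing with Partly Chosen Seeds}
\label{ap:hash}
We first show that hashes exist. Choose $h$ uniformly at random. The left side of \eqref{eq:hash} is a sum of independent indicators with mean $|\mathbb I||\mathbb J|2^{-c}\le|\mathbb J|$. Since $\psi\ge6$, the Chernoff bound shows that \eqref{eq:hash} fails with probability at most $2^{-\psi(|\mathbb I|+|\mathbb J|)}$. A union bound over nonempty sets gives a total failure probability of at most
\[
\sum_{i,j\ge1}2^{ui+(\Lambda\ell+c)j-\psi(i+j)}<1 .
\]

\begin{lemma}
Let $h$ be a $(u,\ell,\Lambda,c)$-hash with $2^{\ell/2}\ge2\psi\Lambda$, and let $\theta\ge2c$. For $p=1,\dots,q$, let $V_p=h(U_p,\Sigma_p)$, where the random tuple $\Sigma_p$ has $N_p$ as an entry. Let $C=(C_0,C_1)$ determine a set $\mathcal I\subseteq\{1,\dots,q\}$, and put $\Fr=\{p:\imath(U_p|C_0,U^{p-1})>\theta\}$. Then, for every joint distribution,
\begin{multline}
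I(U^q;\Sigma_{\mathcal I},V_{\mathcal I}|C)\ge c\,\Ex|\mathcal I\cap\Fr|-\frac{2c}\theta\big(I(U^q;C_1|C_0)+q\big)\\
-q\log(3\psi)-\frac{2c}\ell\sum_{p=1}^q\big(\ell+1-H(N_p|C,U^q)\big).
\label{eq:extract}
\end{multline}
\label{lem:extract}
\end{lemma}
\begin{IEEEproof}
First consider one triple $(U,\Sigma,N)$ without conditioning, and put $V=h(U,\Sigma)$. Call $x$ light if $p_U(x)\le2^{-c}$. Let $\mu(\sigma,v)$ be the total probability of the light $x$ with $h(x,\sigma)=v$. The restriction of $p_U$ to light points is a convex combination of vectors $2^{-c}\mathbf 1_{\mathbb I}$ with $|\mathbb I|\le2^c$. So \eqref{eq:hash} gives
\[
\sum_{(\sigma,v)\in\mathbb J}\mu(\sigma,v)\le\psi(1+2^{-c}|\mathbb J|)
\]
for every $\mathbb J$. Call $(\sigma,v)$ heavy if $\mu(\sigma,v)>2\psi2^{-c}$. Taking $\mathbb J$ to be the set of heavy pairs shows that their total $\mu$-weight is at most $2\psi$.

Consider the event that $U$ is light and $N$ is an entry of some $\sigma$ for which $(\sigma,h(U,\sigma))$ is heavy. If $N$ were uniform and independent of $U$, its probability would be at most $2\psi\Lambda2^{-\ell}\le2^{-\ell/2}$. The true law of $(U,N)$ has divergence $\ell-H(N|U)$ from that law. By data processing, the true probability of the event is at most $(2/\ell)(\ell+1-H(N|U))$.

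Let $\varphi(x,\sigma,v)=c$ if $x$ is light, $v=h(x,\sigma)$ and $(\sigma,v)$ is not heavy. Let $\varphi=0$ otherwise. Under $p_Up_{\Sigma,V}$, the mean of $2^\varphi$ is at most $1+2\psi\le3\psi$. The variational formula for divergence gives $I(U;\Sigma,V)\ge\Ex\varphi-\log(3\psi)$, and hence
\[
I(U;\Sigma,V)\ge c\Pr(\imath(U)\ge c)-\log(3\psi)-\frac{2c}\ell\big(\ell+1-H(N|U)\big).
\]

Now expand the left side of \eqref{eq:extract} by the chain rule in $U_1,\dots,U_q$. Apply the last inequality given $(C,U^{p-1})$ whenever $p\in\mathcal I$, and use $H(N_p|C,U^p)\ge H(N_p|C,U^q)$. By \eqref{eq:f2}, the probability that $p\in\Fr$ but $\imath(U_p|C,U^{p-1})<c$ is at most
\[
\frac2\theta\big(I(U_p;C_1|C_0,U^{p-1})+1\big).
\]
Summing over $p$ gives \eqref{eq:extract}.
\end{IEEEproof}

\section{Further Mathematical Background}
\label{ap:background}
\begin{lemma}
Let $U$ be a random string of $u$ bits, and let $\theta>0$. Then
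\begin{align}
\Pr\big(\imath(U|C,C')>\imath(U|C)+\theta\big)&\le2^{-\theta},\label{eq:f1}\\
\Pr\big(\imath(U|C)>\imath(U|C,C')+\theta\big)&\le\big(I(U;C'|C)+1\big)/\theta,\label{eq:f2}\\
H(U|C)&\le\theta+1+u\Pr\big(\imath(U|C)>\theta\big).\label{eq:f3}
\end{align}
\end{lemma}
\begin{IEEEproof}
For \eqref{eq:f1}, sum $p(x|C,C')<2^{-\theta}p(x|C)$ over the values $x$ that satisfy it. The difference $\imath(U|C)-\imath(U|C,C')$ has mean $I(U;C'|C)$. By the log-sum inequality and $-y\log y\le1$, its negative part has mean at most one. Markov's inequality then gives \eqref{eq:f2}. The same two inequalities show that any set of values of conditional probability $y$ contributes at most $uy+1$ to the conditional entropy. This gives \eqref{eq:f3}.
\end{IEEEproof}

\begin{lemma}[Marton's coupling inequality \cite{marton}]
A random vector $Q\in\mathbb F_4^q$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{q(2q-H(Q))}$.
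\label{lem:marton}
\end{lemma}

For $f:\{0,1\}^q\to\{0,1\}$, let $\mathsf W_j(f)$ be the sum of its squared Fourier coefficients of degree $j$ under the uniform distribution. The next statement is the Kindler--Safra theorem in the form of \cite[Theorem 1.7]{keller}, combined with the fact that a Boolean function of degree at most three depends on at most $12$ coordinates \cite{ns}.

\begin{lemma}
There is an absolute constant $\delta_0>0$ with the following property. If $f:\{0,1\}^q\to\{0,1\}$ satisfies $\sum_{j>3}\mathsf W_j(f)\le\delta\le\delta_0$, then $f$ differs on at most a fraction $2\delta$ of its inputs from a Boolean function of at most $12$ coordinates.
\label{lem:ks}
\end{lemma}
Since $\delta_0$ is absolute, a rational value for it can be built into the algorithms above.

\end{document}
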